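# Escaping Degenerate Saddles in Quasi-Polynomial Time: When Stochastic Approximation Mean-Shift Finds a Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation mean-shift (SAMS) climbs a kernel density estimate using random subsamples. Its convergence theory concerns stationary points, whereas clusters are defined by modes. The classical theorems that rule out other stationary points apply only to saddles that the Hessian can detect. We remove this restriction. For any coercive real-analytic objective, and any bounded martingale noise with uniformly positive definite covariance, stochastic gradient descent with a small gain $\gamma$ escapes every critical point that is not a local minimum. With high probability it does so within $\exp\{(\log 1/\gamma)^{O(1)}\}$ steps, the exponent depending only on the dimension. As a consequence, with slowly decreasing gains such as $(\log k)^{-2}$, all limit points of Gaussian SAMS with simple random subsampling are almost surely modes, for every data set. Polynomial gains lack this property: for each $\alpha\in(0,2/3)$ we construct a data set on which SAMS with gains $k^{-\alpha}$ converges to a saddle with positive probability.

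**Keywords:** Degenerate critical points; Lipschitz stratification; Modal clustering; Robbins-Monro procedure

## 1. INTRODUCTION

Modal clustering groups observations according to the peak of a density estimate that they reach by moving uphill. Hyrien and Baran (2016) made this practical for large samples by replacing each mean-shift step with a Robbins-Monro step computed from a subsample. Their convergence theorem says that the resulting algorithm, SAMS, approaches the set of stationary points. They report that it sometimes stops at a saddle, and they add a Hessian test and a restart to deal with this. Since subsampling already perturbs every step, one may ask whether this noise is enough to guarantee a mode.

The known answers are of two kinds. *Curvature-based* results show that nondegenerate noise drives the iterates away from any critical point at which the Hessian has an eigenvalue of the unstable sign (Pemantle 1990, Brandière and Duflo 1996, Ge et al. 2015). They do not apply to flat saddles, which a Hessian test cannot distinguish from flat modes. *Large-deviation* results allow degeneracy, but they measure time on an exponential scale. When there is no barrier to cross, they bound the number of steps at gain $\gamma$ by $\exp\{o(1/\gamma)\}$ (Azizian et al. 2025).

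The difficulty is that the way out of a flat saddle may be a narrow valley with further singularities inside it. Fluctuations across such a valley create a drift along it, and this drift can point back to the saddle. Subsampling noise is also discrete, anisotropic and state-dependent, so no explicit invariant measure is available.

We prove that every saddle of a coercive analytic function is nevertheless escaped in quasi-polynomial time, under any bounded, uniformly nondegenerate martingale noise. This gives explicit gain sequences for which Gaussian SAMS finds modes on every data set. We also show that the adverse drift is real: it can trap SAMS for any exponent $\alpha<2/3$, including the value $0.51$ recommended by Hyrien and Baran.

Section 2 states the positive results. Section 3 gives the counterexample and compares the results with earlier work. The proofs are in the Appendix.

## 2. MODE SEEKING BY STOCHASTIC APPROXIMATION

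### 2.1 Preliminaries

Call $F:\mathbb R^p\to\mathbb R$ *tame* if it is $C^2$ and its graph is subanalytic. Real-analytic functions and $C^2$ semialgebraic functions are tame. Call $F$ *coercive* if $F(x)\to\infty$ as $|x|\to\infty$. We study
$$x_{k+1}=x_k-a_k\{\nabla F(x_k)+\xi_{k+1}\},\tag{1}$$
where $x_k$, $a_k$ and $\xi_k$ are adapted to a filtration $\{\mathscr F_k\}$ and $E(\xi_{k+1}\mid\mathscr F_k)=0$. Write $\Sigma_k$ for the conditional covariance of $\xi_{k+1}$. The noise may be discrete and may depend on the whole past.

### 2.2 Connection with the stochastic approximation mean-shift algorithm

Let $y_1,\dots,y_n$ be the data, $h_i>0$ the bandwidths and $\varphi$ the standard normal density. Put
$$\hat f(x)=\frac1n\sum_{i=1}^n h_i^{-p}\varphi\Big(\frac{x-y_i}{h_i}\Big),\qquad t_i(x)=h_i^{-p-2}\varphi\Big(\frac{x-y_i}{h_i}\Big)(y_i-x),$$
so that $\nabla\hat f$ is the average of the $t_i$. SAMS starts at a data point and iterates
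$$x_{k+1}=x_k+\frac{\gamma_{k+1}}{b_{k+1}}\,\bar t_{k+1}(x_k).$$
Here $\bar t_{k+1}$ is the average of the $t_i$ over a fresh subsample. The normalizer $b_{k+1}$ is computed from other, independent subsamples and is clipped to a fixed compact subinterval of $(0,\infty)$. We use simple random subsamples, drawn without replacement, of prescribed sizes between $1$ and $n-1$. Including $b_{k+1}$ in $\mathscr F_k$ makes SAMS an instance of (1) with $F=-\hat f$.

### 2.3 Escape from a saddle

**Theorem 1**—*There is $q\ge1$, depending only on $p$, with the following property. Assume that: (A.1) $F$ is tame and coercive; (A.2) $\kappa\gamma\le a_k\le\gamma$; (A.3) $|\xi_{k+1}|\le\Lambda$ and $\Sigma_k\succeq\sigma^2I$. Here $\kappa,\Lambda,\sigma$ are positive constants. Let $x^*$ be any point that is not a local minimizer of $F$.*

*Then there are $\delta,c,\gamma_0>0$, depending only on $F,x^*,\kappa,\Lambda,\sigma$, such that the following holds for $\gamma\le\gamma_0$. Let $\mathscr U$ be the connected component of $\{F<F(x^*)+\delta\}$ containing $x^*$, and let $k^*$ be the first $k$ with $F(x_k)\le F(x^*)-\delta$.*

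*(i) If $x_0\in\mathscr U$, then $\Pr(k^*\le\gamma^{-4})\ge\exp\{-(\log 1/\gamma)^q\}$.*

*(ii) If also $F(x_0)\le F(x^*)+\delta/4$, then $\Pr\big[k^*\le\exp\{(\log1/\gamma)^{q+1}\}\big]\ge1-e^{-c/\gamma}$.*

Nothing is assumed about the Hessian at $x^*$, and $x^*$ need not be an isolated critical point.

The proof tilts the law of the noise so as to guide the iterates to an exit. Holding them near a prescribed curve throughout would be too improbable. We therefore guide them only in directions along which $F$ is nearly invariant, and correct the other coordinates afterwards, by induction over a stratification.

### 2.4 Convergence of the algorithm

**Theorem 2**—*Assume that: (B.1) $F$ is tame; (B.2) $\kappa\gamma_k\le a_k\le\gamma_k/\kappa$ for some $\kappa>0$ and a deterministic nonincreasing sequence satisfying*
$$\gamma_k\log k\to0,\qquad\sum_k\exp\{-|\log\gamma_k|^{q+1}\}=\infty;\tag{2}$$
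*(B.3) for every ball there are $\Lambda,\sigma>0$ such that $|\xi_{k+1}|\le\Lambda$ when $x_k$ is in the ball, and $\Sigma_k\succeq\sigma^2I$ when in addition $|\nabla F(x_k)|\le\sigma$.*

*Then, almost surely on the event that $\{x_k\}$ is bounded, $F(x_k)$ converges to a limit $F_\infty$ and every limit point of $\{x_k\}$ is a local minimizer. If $F$ is coercive, it is moreover constant on the component of $\{F\le F_\infty\}$ that contains the limit points.*

The sequences $(\log k)^{-2}$ and $\exp\{-(\log\log k)^2\}$ satisfy (2) in every dimension. By the last assertion, the iterates cannot settle on a plateau of local minima that touches a saddle. In particular, $F_\infty=\min F$ when $F$ is coercive with connected sublevel sets.

For SAMS, boundedness and (B.3) hold automatically.

**Corollary 1**—*For any data set and any bandwidths, run the algorithm of section 2.2 with deterministic nonincreasing gains satisfying (2). Then, almost surely, every limit point is a local maximizer of $\hat f$.*

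## 3. EXAMPLES AND COMPARISONS

### 3.1 Data sets on which polynomial gains fail

**Theorem 3**—*Let $0<\alpha<2/3$ and $m\ge1$. There are a dimension $p$ and a finite data set in $\mathbb R^p$, containing the origin, such that with $h_i=1$:*

*(i) the origin is a critical point of $\hat f$ but not a local maximizer, and the subsampling noise there has positive definite covariance;*

*(ii) SAMS with subsamples of size $m$ and gains $\gamma_k=k^{-\alpha}$, started at the origin, converges to the origin with positive probability.*

Karatapanis (2018) showed that, for $\alpha>1/2$, a one-dimensional recursion can converge to a sufficiently flat saddle because its noise dies out too soon. Theorem 3 includes $\alpha\le1/2$, where the accumulated variance is infinite, and here the noise itself creates the trap. The mechanism is the noise-induced drift toward flat regions (Blanc et al. 2020). We measure it through a nearly conserved quadratic form, an idea found in Kunin et al. (2021).

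### 3.2 Comparison with alternative approaches

Earlier treatments of degenerate saddles fall into three groups.

The first restricts the objective, either to one dimension (Karatapanis 2018, Dudukalov et al. 2025) or to generic perturbations (Schechtman 2021). The second changes the algorithm. Anandkumar and Ge (2016) use third derivatives, and show that the fourth-order problem is NP-hard when the dimension grows. Zhang et al. (2017) inject isotropic Gaussian noise and bound hitting times through a restricted Cheeger constant. The third group exhibits attraction to non-minimizers when the noise vanishes (Chen et al. 2023) or the objective is nonsmooth (Li 2026, Li and Hu 2026). To our knowledge, Theorem 1 is the first quasi-polynomial bound for the unmodified recursion (1) that covers all analytic saddles.

Our geometric tool is the Lipschitz stratification of Mostowski (1985). Quantitative stratifications were applied to deterministic subgradient sequences by Lai and Song (2025) and by Chzhen and Schechtman (2026).

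## 4. DISCUSSION

With slowly decreasing gains, subsampling alone keeps Gaussian SAMS away from every stationary point that is not a mode. The gains in (2) are not square-summable, so they lie outside the Robbins-Monro class. Theorem 3 shows that lowering the exponent of a polynomial schedule cannot give a guarantee for all data sets.

The results have limits. We do not know whether the bound of Theorem 1 can be improved to $\gamma^{-N}$ with $N$ depending on the problem. The constants are not explicit, so (2) is not a practical tuning rule. Theorem 2 does not identify which optimum is reached, and it does not assert convergence to a single point when the optima form a continuum. Unbounded noise and Kesten's adaptive gains are not covered.

## APPENDIX: PROOFS OF THEOREMS 1–3

### A.1 Vector fields adapted to the objective

Sections A.1–A.4 prove Theorem 1. Translate and rescale, which changes $\gamma$ by a constant factor, so that:

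- $x^*=0$, $F(0)=0$, $|\xi_k|\le1/2$ and $\sigma\le1$;
- $|\nabla F|\le1/2$ on the closed ball $D$ of radius $20$;
- for some $\delta\in(0,1/2)$, $\{F\le2\delta\}\subset B(0,1/2)$ and $(0,2\delta]$ contains no critical value.

For $|u|\le1/2$ put $F_u(x)=F(x)-u\cdot x$, which is 1-Lipschitz on $D$. Constants $C$ are independent of $\gamma$ and $u$, and $\gamma$ is always small enough.

"Definable" means globally subanalytic. We use standard facts about definable families (van den Dries and Miller 1996): definable choice, dimension theory, piecewise monotonicity, finiteness of critical values, and uniform bounds on numbers of components. Two points in one component of a member of such a family are joined there by a curve from a fixed definable family. Curves from such a family have length at most $Cr$ in any ball of radius $r$.

We also use the following combination of Halupczok and Yin (2018, Theorem 1.3.5), which gives Mostowski's conditions uniformly in families, and Parusiński (1988, Proposition 1.5), which converts these conditions into an extension property.

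**Stratification theorem**—*Let $Z$ range over a definable family of compact subsets of a fixed ball of $\mathbb R^m$. There are definable families of closed sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_m=Z$, and one constant $C$, with the following properties. Each stratum $Z_j\setminus Z_{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Any vector $e$ tangent to it at a point $z$ extends to a field on $\mathbb R^m$ that is tangent to all strata and has Lipschitz constant at most $C|e|/\min\{1,\operatorname{dist}(z,Z_{j-1})\}$.*

The local flow of a Lipschitz field tangent to all strata preserves each $Z_j$, by uniqueness of solutions and induction on $j$.

Identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subset\mathbb R^{p+1}$. For $|c|\le5$, apply the theorem to the union of $D$ and the graph of $F_u-c$ over $D$. Denote the resulting sets by $S^c_j$, and put
$$R_j(z)=\min\{1,\operatorname{dist}(z,S^c_{j-1})\}.$$
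Then $R_0=1$, and $R_{p+1}=0$ on $D$. We omit $c$ when it is fixed.

**Lemma 1**—*There are constants $C_0,N$ with the following property. Let $z\in S_j\setminus S_{j-1}$, $|z|\le2$ and $R=R_j(z)$. Let $P$ and $P^\perp$ be the tangent and normal projections at $z$. On $B(z,R/C_0)$ there are fields $V_e$, linear in the tangent vector $e$, such that:*

*(i) $V_e(z)=e$, $PV_e\equiv e$, $|V_e|\le2|e|$, the Lipschitz constant of $V_e$ is at most $C|e|/R$, and its flow preserves $\mathbb R^p$ and $S_j$;*

*(ii) $|V_e(x)\cdot\nabla F_u(x)|\le C|e|\,|F_u(x)-c|/R$ for $x\in\mathbb R^p$;*

*(iii) each slice $\{w:Pw=\text{const}\}$ contains at most $N$ points of $S_j\cap B(z,R/(10C_0))$;*

*(iv) if $\ell\le R/(30C_0)$, then among any $N+1$ points of $S_j\cap B(z,\ell)$, two have $P^\perp$-components within $C\ell^2/R$ of each other.*

**Proof of Lemma 1.** Extend an orthonormal tangent basis by the stratification theorem, and define $\tilde V_e$ by linearity. Near a dense set of points of $D$, the stratified set coincides with $D$, and likewise for the graph. By continuity $\tilde V_e$ is tangent to both. Comparing its values at $(x,0)$ and $(x,F_u(x)-c)$ gives (ii) for $\tilde V_e$.

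The linear map $J(w):e\mapsto P\tilde V_e(w)$ is within $C|w-z|/R$ of the identity. For large $C_0$, the fields $V_e(w)=\tilde V_{J(w)^{-1}e}(w)$ therefore satisfy (i) and (ii).

Call the time-one flow of $V_e$ *sliding by $e$*. It maps slices injectively into slices. Since $\dim S_j\le j$, there are slices arbitrarily close to any given one that meet $S_j$ in a finite set, hence in at most $N$ points. This proves (iii).

For (iv), slide each point into the slice through $z$. This changes its $P^\perp$-component by $O(\ell^2/R)$, and by (iii) two of the images coincide. ∎

The next fields follow the stratification as the level changes.

**Lemma 2**—*There is $\theta>0$ with the following property. Let $o\in\mathbb R^p$, $|o|\le1$, $0<\eta\le r\le3$ and $|c|\le2$. There are an open interval $I\subset(c,c+\eta)$ of length $\theta\eta$, depending definably on the parameters, and a "transport field" $W:B(o,2r)\times I\to\mathbb R^{p+1}$, such that*
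$$|W|\le Cr/\eta,\qquad|W(z,b)-W(z',b')|\le C|z-z'|/\eta+Cr|b-b'|/\eta^2.\tag{3}$$
*Solutions of $dz/db=W(z,b)$ preserve membership of each $S^b_j$. For $x\in\mathbb R^p\cap B(o,2r)$ with $|F_u(x)-b|\le\eta$,*
$$|W(x,b)\cdot\nabla F_u(x)-1|\le C|F_u(x)-b|/\eta.\tag{4}$$

**Proof of Lemma 2.** Use coordinates $z=o+r\zeta$ and $b=c+\eta t$, with $|\zeta|\le5$ and $0\le t\le1$. Let $Y_j$ be the closure of $\{(\zeta,t):z\in S^b_j\}$. Thus $Y_p$ is a union of two $C^1$ hypersurfaces. Let $e_0,\dots,e_{p-1}$ be a basis of an auxiliary copy of $\mathbb R^p$, and stratify
$$Z=(Y_p\times\{0\})\cup\bigcup_{j<p}(Y_j\times[0,1]e_j)\subset\mathbb R^m,\qquad m=2p+2.$$

Call $t$ *bad* if, at some point of $Z$ with this coordinate, the projection of $\partial_t$ on the tangent space of the stratum has norm at most $\vartheta$. Choose such a point definably for each bad $t$. Off finitely many $t$, this curve is $C^1$, lies locally in one stratum, and has speed at least $1/\vartheta$. Its length is bounded independently of $\vartheta$. So for a small fixed $\vartheta$ the bad set has measure at most $1/2$.

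Also declare bad the boundedly many $t$ at which taking the closure enlarged a fibre of some $Y_j$. The bad set has boundedly many components. We can therefore choose $t_0$ definably at distance at least $1/C$ from it and from $\{0,1\}$.

Fix a small constant $\epsilon$. Given $\omega=(\zeta,t_0,0)$ with $|\zeta|\le4$, let $j$ be least with $\operatorname{dist}(\omega,Z_j)\le\epsilon^{j+1}$. If there is no such $j$, use the field $\partial_t$ on $B(\omega,\epsilon^{m+1})$. Otherwise the nearest point of $Z_j$ is at distance at least $\epsilon^j/2$ from $Z_{j-1}$. It has a tangent vector with $t$-component $1$ and norm at most $1/\vartheta$. The extension of this vector has Lipschitz constant $C\epsilon^{-j}$, so its $t$-component is at least $1/2$ on $B(\omega,\epsilon^{m+1})$.

Divide by this component, and glue the fields with a fixed partition of unity in $\zeta$. We obtain a field tangent to the strata, with $t$-component $1$ and with bounded size and Lipschitz constant, on a neighbourhood of fixed width of $B(0,4)\times\{t_0\}\times\{0\}$.

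For $j<p$ the set $Y_j$ is nowhere dense in $Y_p$. As in Lemma 1, the field is therefore tangent to both hypersurfaces of $Y_p\times\{0\}$. Its flow preserves $Z$ and $Y_p\times\{0\}$. Hence it preserves each of the disjoint relatively open sets $Y_j\times(0,1]e_j$, and, by taking closures, each $Y_j\times\{0\}$.

Restrict the field to the points with zero auxiliary coordinates, keep its $\zeta$-component, and undo the scaling. This gives $W$ and (3). Tangency says that $W$ is horizontal on $\mathbb R^p$ and that $W\cdot(\nabla F_u,-1)=1$ on the graph of $F_u-b$. Comparing $(x,0)$ with $(x,F_u(x)-b)$ gives (4). ∎

Suppose $z\in S^b_j\setminus S^b_{j-1}$ lies in $B(o,2r)$, with $|z|\le 2$ and $R_j(z)\ge r/8$. Define the *reduced field*
$$U=W(\cdot,b)-V_{PW(z,b)}$$
on the common domain of the two terms. It is $(C/\eta)$-Lipschitz, satisfies (4), and has $U(z)=P^\perp W(z,b)$. The points of $S_j^{b+t}$ within $O(t)$ of $z$ are the points $z'+tW(z,b)+o(t)$ with $z'\in S^b_j$ within $O(t)$ of $z$. Hence
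$$|U(z)|=\lim_{t\to0}\operatorname{dist}(z,S_j^{b+t})/|t|.\tag{5}$$
In particular $|U(z)|$ does not depend on which transport field is used.

### A.2 Regular runs and a change of measure

Put
$$L=\log(1/\gamma),\qquad T=\gamma L^2,\qquad M=\lceil L^{6p+9}\rceil,\qquad H=2TM^{12p+13}.$$
For a given $u$, form a list of vector fields consisting of:

- the constant coordinate fields;
- the fields $V_e$, for levels in $T\mathbb Z$, points $z$ in a fixed $T$-net of each stratum, and $e$ in an orthonormal tangent basis;
- the fields $W(\cdot,b)$, for $o$ in a $T$-net and $r,c,\eta,b\in T\mathbb Z$, together with their reduced fields at the net points of level $b$;
- at most $\gamma^{-1}$ further fields, bounded by $\gamma^{-1}$, that we may specify in advance.

The list has at most $\gamma^{-C}$ members, each bounded by $\gamma^{-1}$.

A *run for $F_u$* is a sequence $x_{i+1}=x_i-a_i\{\nabla F_u(x_i)+\xi'_i\}$ of at most $\gamma^{-4}$ steps in the closed unit ball, with $\kappa\gamma\le a_i\le\gamma$ and $|\xi_i'|\le1$. The *duration* of a segment $x_k,\dots,x_l$ is $\tau(k,l)=\tau(l,k)=\sum_{k\le i<l}a_i$. The run is *regular* if, for every listed $U$ and every segment in its domain,
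$$\Big|\sum_{k\le i<l}a_iU(x_i)\cdot\xi_i'\Big|\le\bar U\sqrt{T\tau(k,l)},\qquad\bar U=\max\Big\{1,\max_{k\le i<l}|U(x_i)|\Big\}.\tag{6}$$

**Lemma 3**—*Let $|u|\le\sigma^2/2$ and $\tau\le\gamma^{-2}$. Start (1) in the unit ball. Follow it until its duration first reaches $\tau$, or until its last point before leaving the ball. With probability at least $\exp\{-C(1+|u|^2\tau/\gamma)\}$, the result is a regular run for $F_u$.*

**Proof of Lemma 3.** At most $n_1=\lceil\tau/(\kappa\gamma)\rceil$ steps are involved. Define $\Pr'$ by multiplying the conditional law of each $\xi_{i+1}$, $i<n_1$, by the positive density $1-u\cdot\Sigma_i^{-1}\xi_{i+1}$. Under $\Pr'$, the variables $\xi_i'=\xi_{i+1}+u$ are martingale differences bounded by $1$.

Apply Azuma's inequality to $U\mathbf 1\{|U|\le2^s\}$, extended by zero, for $0\le s\le CL$. For given $U,k,l,s$, the sum exceeds $2^{s-1}\sqrt{T\kappa\gamma(l-k)}$ with probability at most $2e^{-\kappa L^2/8}$. By a union bound, the run is regular with $\Pr'$-probability at least $1/2$.

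The likelihood ratio has second moment at most $(1+|u|^2/\sigma^2)^{n_1}$. The Cauchy-Schwarz inequality completes the proof. ∎

Suppose that $|x_i-x_{i'}|^2\le A^2\tau(i,i')$ throughout a segment of duration $\tau$ of a regular run. Let $U$ be listed, $\lambda$-Lipschitz and defined on the segment. Then
$$\Big|U(x_k)\cdot(x_l-x_k)+\sum_{k\le i<l}a_iU(x_i)\cdot\nabla F_u(x_i)\Big|\le\bar U\sqrt{T\tau}+CL\lambda A^2\tau.\tag{7}$$
To see this, use the bisection argument of rough path theory (Gubinelli 2004). The sum $I(k,l)=\sum_{k\le i<l}\{U(x_i)-U(x_k)\}\cdot(x_{i+1}-x_i)$ satisfies
$$I(k,l)=I(k,m)+I(m,l)+\{U(x_m)-U(x_k)\}\cdot(x_l-x_m).$$
Bisecting the index set $O(L)$ times gives $|I(k,l)|\le CL\lambda A^2\tau$. Combining this with (6) gives (7).

### A.3 Regular runs cannot climb far

Lemmas 4–6 are deterministic statements about a regular run for $F_u$.

**Lemma 4**—*If $F_u$ stays in an interval of length $\eta\ge TL$ on a segment, then $|x_i-x_{i'}|^2\le L^{6p+7}\eta\,\tau(i,i')$ on that segment.*

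**Proof of Lemma 4.** Choose $c\in T\mathbb Z$ with $|F_u-c|\le2\eta$ on the segment, and put $A_j=L^{3(p+1-j)}\sqrt\eta$. We show by downward induction on $j$ that, for indices in either order,
$$\min\{|x_i-x_{i'}|,R_j(x_i)\}\le A_j\sqrt{\tau(i,i')}.\tag{8}$$
The case $j=p+1$ is trivial. The case $j=0$ gives the lemma, because $|x_i-x_{i'}|\le2$.

Assume (8) for $j+1$, and put $A=\sqrt L\,A_{j+1}$. Fix $i$ with $R=R_j(x_i)>0$. Let $J$ be the largest index interval of the segment that contains $i$ and whose points are within $R/L^2$ of $x_i$. It suffices to prove $|x_k-x_l|^2\le A^2\tau(k,l)$ on $J$. Indeed, for $i'\notin J$, the first point outside $J$ in the direction of $i'$ then gives $R/L^2\le2A\sqrt{\tau(i,i')}$.

Suppose this fails, and take a violating pair $k<l$ with $l-k$ minimal. Put $\Delta=x_l-x_k$, $\ell=|\Delta|\le2R/L^2$ and $\tau=\tau(k,l)$. From $A\sqrt\tau<\ell\le2\tau$ we get $\ell\ge A^2/2$, so $T=o(\ell)$. By minimality, and since steps are at most $2\gamma$, the hypothesis of (7) holds on $[k,l]$ with constant $2A$, and all these points are within $\ell$ of $x_k$.

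Each of these points is at least $\ell/2$ from $x_k$ or from $x_l$. So (8) for $j+1$ places each of them within $\ell/\sqrt L$ of $S_j$. Choose a net point $z\in S_j\setminus S_{j-1}$ within $o(\ell)$ of $x_k$; then $R_j(z)\ge R/2$. Applying (7) and Lemma 1(i)–(ii) to the fields $V_e$ gives
$$|P\Delta|\le C\sqrt{T\tau}+CL\ell^2/R=o(\ell).$$

Hence $|P^\perp\Delta|\ge\ell/2$. Since the steps are $o(\ell)$, there are $N+1$ points of $[k,l]$ whose $P^\perp$-components are pairwise at least $\ell/(4N)$ apart. Their nearest points in $S_j$ contradict Lemma 1(iv). ∎

**Lemma 5**—*Suppose that on a segment $x_k,\dots,x_l$ the function $F_u$ stays in an interval of length $h\ge TL$. Let $U$ be listed and $\lambda$-Lipschitz, with $\lambda h\le1/M$ and $U\cdot\nabla F_u\ge1/2$ on the segment. Let $v$ be the value of $|U|$ at any one of its points. Then the segment has diameter at most $Mvh$ and duration at most $Mv^2h$, and $U(x_k)\cdot(x_l-x_k)\le Cv^2T$.*

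**Proof of Lemma 5.** Put $A^2=L^{6p+7}h$, so that $\lambda A^2\le L^{-2}$, and put $v_0=|U(x_k)|\ge1/2$. By Lemma 4, $\bar U\le2v_0+\lambda A\sqrt\tau$. Then (7) gives
$$-v_0A\sqrt\tau\le U(x_k)\cdot(x_l-x_k)\le-\tau/4+2v_0\sqrt{T\tau}\le4v_0^2T.$$
Thus $\sqrt\tau\le12v_0A$, and the diameter is at most $12v_0A^2$. It follows that $|U|$ varies by $o(v_0)$ on the segment, so $v_0\le2v$. ∎

**Lemma 6**—*For all $k<l$, $F_u(x_l)\le F_u(x_k)+H$.*

**Proof of Lemma 6.** A *climb over $[c,c+\eta]$* is a segment whose first value of $F_u$ is at most $c$, whose last is at least $c+\eta$, and whose other values lie strictly between. We take the endpoints in $T\mathbb Z$. The values of a climb span at most $2\eta$, and its diameter $r$ is at least its height $\eta$. It contains a climb over every subinterval. By *its transport field* we mean a listed one for $[c,c+\eta]$, with centre within $T$ of the first point and radius parameter in $[r,r+T]$.

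Put $\eta_j=TM^{12(p+1-j)+1}$. A *$j$-climb* is a climb of height $\eta_j$ whose first point is at distance at least $2r$ from $S^b_{j-1}$ for every $b$ in its interval. If the lemma fails, there is a $0$-climb. There is no $(p+1)$-climb, because $D\subset S^b_p$. So it suffices to derive a contradiction from a $j$-climb $\Gamma$, $j\le p$, that contains no $(j+1)$-climb.

*Step 1: two smaller climbs.* Let $\Gamma$ have diameter $r$ and transport field $W_0$. Put
$$\eta=\eta_j,\qquad\eta'=\eta/M^2,\qquad h=\eta'/M^5,\qquad h'=h/M^5=\eta_{j+1}.$$
Take a climb $\Gamma'\subset\Gamma$ of height $\eta'$ over levels at which $W_0$ is defined. By Lemma 5 its diameter satisfies $r'\le Cr/M$.

Let $W_1$ be the transport field of $\Gamma'$ and put $s=r'/\eta'$, so that $|W_1|\le Cs$. Take a climb $\Gamma''\subset\Gamma'$ over an interval $[b,b+(N+1)h]$ on which $W_1$ is defined. By Lemma 5 its diameter is $O(\ell)$, where
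$$\ell=Msh=r'/M^4.$$

*Step 2: nearby points of $S_j$.* For $1\le m\le N+1$, let $k_m$ be the first index of $\Gamma''$ with value at least $b+mh$. A climb over $[b+mh-h',b+mh]$ ends at $k_m$, and by Lemma 5 it has diameter $O(Msh')$. It is not a $(j+1)$-climb. So for some $b_m$ in its interval, $S_j^{b_m}$ has a point within $O(Msh')$ of $x_{k_m}$.

Transport this point by $W_1$ to a point $z_m\in S^b_j$. Since $\Gamma$ is a $j$-climb, there is a net point $z\in S^b_j\setminus S^b_{j-1}$ within $T$ of $z_1$, and $R_j(z)\ge r/4$. All the $z_m$, and all of $\Gamma''$, lie within $O(\ell)$ of $z$. By (3),
$$z_m=x_{k_m}-mh\,W_1(z,b)+O(sh/M^4).\tag{9}$$

*Step 3: the stratum moves with the level.* Put $w=P^\perp W_1(z,b)$. By (5), the reduced field of $W_0$ at $(z,b)$ has norm $|w|$ at $z$. Its domain contains $\Gamma'$, because $r'\le Cr/M$. Lemma 5 gives $r'\le2M\eta'(|w|+C\ell/\eta)$, and therefore
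$$|w|\ge s/(4M).$$

*Step 4: the run cannot follow it.* On $\Gamma''$, the reduced field of $W_1$ at $(z,b)$ differs from $w$ by at most $C\ell/\eta'\le C|w|/M^3$. Put $\nu=w/|w|$. For $m<m'$, the last assertion of Lemma 5 gives
$$\nu\cdot(x_{k_{m'}}-x_{k_m})\le C|w|T+C\ell/M^3\le Csh/M^2.$$
Together with (9), this yields $\nu\cdot(z_{m'}-z_m)\le-sh/(8M)$ for all $m<m'$. But $\nu$ is normal at $z$, and by Lemma 1(iv) two of the $z_m$ have normal components within $C\ell^2/r\le Csh/M^3$. This is a contradiction. ∎

### A.4 Guiding the iterates to an exit

Say that $x$ *leads to* a set *at cost $m$* if every process satisfying (1), (A.2) and (A.3), started at $x$, visits the set within $m\gamma^{-3}$ steps with probability at least $e^{-m}$. The conditional law of such a process after a stopping time is again of this type, so the costs of successive moves add. By Lemma 3, a regular run for $F_u$ of duration $\tau$ can be obtained at cost $C(1+|u|^2\tau/\gamma)$.

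From now on $S_j$ and $R_j$ refer to $u=0$ and $c=0$. Put $\eta_*=M^2H$, $\rho=\gamma^{3/4}$, and define the exit set
$$\mathscr E=\{F\le-\eta_*\}\cup\{F\le\gamma^{2/3},\ |\nabla F|\ge\gamma^{1/4}\}.$$

We first record a *local move*. If $F(x)\le\gamma^{2/3}$ and $|y-x|\le5\rho$, then $x$ leads to $B(y,\rho)\cup\mathscr E$ at cost $CL^4$. Indeed, we may assume $|\nabla F(x)|<\gamma^{1/4}$. Take $\tau=\gamma^{1/2}/L^4$ and $u=\nabla F(x)+(y-x)/\tau$. By (6) for constant fields, a regular run ends within $C(\sqrt{T\tau}+\tau^2+\gamma)<\rho$ of $y$.

**Lemma 7**—*For $0\le j\le p+1$ and every $a$ there is $a'$, depending only on $a$ and $p$, such that the following holds for small $\gamma$. Let $\eta_*\le\eta\le\gamma L^a$. Suppose that a curve from $x$ to $y$ lies in $\{F\le\eta\}$ and satisfies*
$$\int\frac{ds}{R_j+\rho}\le L^a.$$
*Then every point of $B(x,\rho)$ leads to $B(y,\rho)\cup\mathscr E$ at cost $L^{a'}$.*

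**Proof of Lemma 7.** We use downward induction on $j$.

*Step 1: reduction to a short curve near $S_j$.* Put $\epsilon=M^{-7}$. Cutting the curve into $\lceil L^a/\epsilon\rceil$ pieces, we may assume that the integral is at most $\epsilon$. The length is then at most $2\epsilon(R+\rho)$, where $R=R_j(x)$. If $R\le\rho/\epsilon$, one local move suffices. This settles the case $j=p+1$.

Suppose $R>\rho/\epsilon$. We may assume that the starting point is not in $\mathscr E$, so that $F$ varies by at most $2\gamma$ between it and $x$. Attach this straight piece to the curve and rename the starting point $x$. The curve now has length at most $5\epsilon R$ and lies in $\{F\le2\eta\}$.

If $\operatorname{dist}(x,S_j)\ge10\epsilon R$, the case $j+1$ applies directly. Otherwise choose $z\in S_j$ within $10\epsilon R$ of $x$. Then $R_j(z)\ge R/2$. Take $P$ and $V_e$ from Lemma 1, and add the $V_e$ of an orthonormal basis to the lists used below.

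*Step 2: matching the tangential coordinates.* We proceed in rounds, and stop at once if $\mathscr E$ is reached. Let $x'$ be the current point, $e_0=P(y-x')$ and $\ell=|e_0|$. If $\ell>\rho$, take a regular run with
$$\tau=\ell^2/\eta,\qquad u=V_{e_0}(x')/\tau\in\mathbb R^p.$$
Here $|u|\le2\eta/\ell=o(1)$, and the cost is $C\eta/\gamma$. We claim that the round:

(a) stays within $M^3\ell$ of $x'$;

(b) raises $F$ by at most $3M^3\eta$;

(c) at least halves $\ell$.

These properties are proved by induction over the rounds. They imply that there are at most $2L$ rounds, and that the polygonal path stays in $\{F\le M^4\eta\}\cap B(z,20R/M^4)$.

Consider the round up to and including the first index at which (a) would fail. Lemma 6 gives
$$-2\eta\le F(x_i)\le F(x')+H+|u|\,|x_i-x'|\le F(x')+3M^3\eta.$$
So $F_u$ stays in an interval of length $2M^4\eta$. By Lemma 4, the hypothesis of (7) holds with $A^2=2L^{6p+7}M^4\eta$, and $|x_i-x'|^2\le M^5\ell^2$. Hence (a) does not fail, and (b) holds.

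For a basis vector $e$, Lemma 1 gives $|V_e-e|\le C/M^4$ and $|V_e\cdot\nabla F|\le CM^4\eta/R$ along the round. Let $\Delta$ be its displacement. Applying (7), with $\nabla F_u=\nabla F-u$, gives
$$|P\Delta-e_0|\le C\big(\ell/M+\sqrt{T\tau}+M^5\ell^2/R+\gamma|u|\big)=o(\ell),$$
because $\ell\le5R/M^7$. This proves (c).

We have thus reached $\mathscr E$, or a point $x''$ with $|P(y-x'')|\le\rho$. In the second case $x''$ is connected to $y$ within $\{F\le M^4\eta\}\cap B(z,20R/M^4)$, through the reversed path and the original curve.

*Step 3: correcting the other coordinates.* Slide each point $w$ of this connecting path by $P(y-w)$. This map is continuous and fixes $y$. It takes $x''$ to a point $x'''$ within $2\rho$ of it. By Lemma 1(ii) and Gronwall's inequality, it multiplies $F$ by a factor in $[1/2,2]$. Hence $x'''$ and $y$ lie in one component of
$$\{w\in\mathbb R^p:\ Pw=Py,\ |w-z|\le R/M^2,\ F(w)\le2M^4\eta\}.$$
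These sets belong to one definable family. So they contain a curve from $x'''$ to $y$ that has length at most $Cr$ in every ball of radius $r$.

For $w$ on this curve, slide a nearest point of $S_j$ into the slice through $y$. It lands within $3R_{j+1}(w)$ of $w$, at one of at most $N$ points, by Lemma 1(iii). Summing over dyadic annuli around these points gives
$$\int\frac{ds}{R_{j+1}+\rho}\le CL.$$
A local move from $x''$ to $B(x''',\rho)$, followed by the case $j+1$, completes the proof. All the exponents used depend only on $a$ and $p$. ∎

**Proof of Theorem 1.** We first show that the iterates descend unaided through the levels $\eta_*\le|F|\le\delta$.

Apply Lemma 2 with $u=0$, $o=0$, $r=1$ and the interval $(0,\eta)$. The left endpoint of $I$, divided by $\eta$, is bounded and definable, so it has a limit $s_0$ as $\eta\to0$. Thus $I$ contains $(s_0+\theta/2)\eta$ for all small $\eta$. The same argument applies to $(-\eta,0)$. After reducing $\delta$, every $b$ with $0<|b|\le2\delta$ therefore has a transport field with $\eta\ge|b|$. Add these fields to the list for $b\in T\mathbb Z$.

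On a regular run with $u=0$, suppose $\eta_*\le|F(x_k)|\le\delta$. Lemma 6 keeps later values below $F(x_k)+H$, so the run does not approach the boundary of the unit ball. Apply Lemma 5, with $h=2H$ and $v,\lambda\le C/\eta_*$, to the field of the nearest grid level. It shows that $F$ falls by $H$ within duration $C/H$. Repeating this takes a total duration of at most $C/H^2\le\gamma^{-2}$. Therefore, at cost $C$:

- every point of $\mathscr U$ leads to $\mathscr U'\cap\{F\le\eta_*\}$, where $\mathscr U'$ is the component of $\{F\le2\delta\}$ containing $0$;
- every point of $\{F\le-\eta_*\}$ leads to $\{F\le-\delta\}$.

A point $x$ in the second part of $\mathscr E$ also leads to $\{F\le-\eta_*\}$ at cost $C$. Indeed, put $g=\nabla F(x)$, so that $\sqrt T=o(|g|)$. A regular run with $u=0$ and small fixed duration $\tau_0$ has displacement $-\tau_0g+O(\sqrt T+\tau_0^2|g|)$. It ends where $F\le\gamma^{2/3}-\tau_0|g|^2/2\le-\eta_*$.

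There is no critical value in $(0,2\delta]$, so the gradient flow retracts $\mathscr U'$ onto $\mathscr U'\cap\{F\le\eta_*\}$. The latter set is therefore connected. Since $0$ is not a local minimizer, the curve selection lemma gives a fixed point $y$ with $F(y)<0$ that is joined to $0$ within $\{F\le0\}$. Any point of $\mathscr U'\cap\{F\le\eta_*\}$ is thus joined to $y$, within that set, by a curve of length at most $C$. Also $B(y,\rho)\subset\mathscr E$. Lemma 7 with $j=0$ and $\eta=\eta_*$ now shows that the point leads to $\mathscr E$. The total cost is at most a power of $L$ depending only on $p$, which proves (i).

For (ii), Taylor's formula and Hoeffding's lemma show that, while the iterates stay in a fixed ball, $\exp(c\,G_{k,l}/\gamma)$ is a supermartingale in $l$ for a small constant $c$, where
$$G_{k,l}=F(x_l)-F(x_k)+\sum_{k\le i<l}a_i\{|\nabla F(x_i)|^2/2-C\gamma\}.$$
Consequently, for the process stopped on leaving the ball,
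$$\Pr\Big(\sup_{l>k}G_{k,l}\ge\epsilon\Big)\le e^{-c\epsilon/\gamma}.\tag{10}$$
To leave $\mathscr U$, the values must cross $[\delta/2,3\delta/4]$ upward, and the gradient is bounded below at these levels. By (10), this happens within $n_2=\exp(L^{q+1})$ steps with probability at most $n_2e^{-c'/\gamma}$. By (i), the probability that $\lfloor n_2\gamma^4\rfloor$ successive attempts all start in $\mathscr U$ and all fail is at most $e^{-1/\gamma}$. This proves (ii). ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Work on the event that the iterates stay in a fixed ball. Inequality (10) needs only bounded noise and an upper bound on the gains. Apply it with $\gamma=\gamma_k/\kappa$. Since $\gamma_k\log k\to0$, the Borel-Cantelli lemma gives $\limsup_k\sup_{l>k}G_{k,l}\le0$ almost surely.

Hence $F(x_k)$ eventually stops crossing upward any compact interval that is free of critical values. There are finitely many critical values on the ball, so $F(x_k)$ converges. Condition (2) implies $\sum a_k=\infty$. Applying the same bound to windows of small fixed duration then gives $\nabla F(x_k)\to0$.

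We may therefore restrict attention to the event that, from some fixed time on, $x_k$ is in the ball and $|\nabla F(x_k)|\le\sigma$. If $F$ is not coercive, make it so outside a neighbourhood of the ball, using a $C^2$ semialgebraic cutoff. From the first time the two conditions fail, continue the recursion with gains $\gamma_k$ and independent noise satisfying (A.3), enlarging $\Lambda$ if necessary. The paths in our event are unchanged.

The limit set is connected, so it lies in one component $\mathscr K$ of $\{F\le F_\infty\}$. Since $F_\infty$ is a critical value, only finitely many pairs $(F_\infty,\mathscr K)$ are possible. Fix a pair for which $F$ is not constant on $\mathscr K$. Then $\mathscr K$ contains a point $x^*$ at level $F_\infty$ that is not a local minimizer. The set $\mathscr U$ of Theorem 1 is a neighbourhood of $\mathscr K$, so on paths with this pair it contains $x_k$ for all large $k$.

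Divide the indices with $2^{-m-1}<\gamma_k/\kappa\le2^{-m}$ into blocks of length $2^{4m}$, discarding the remainder. For large $m$, a block that starts in $\mathscr U$ reaches $\{F\le F_\infty-\delta\}$ with conditional probability at least $\exp\{-(m\log2)^q\}$. By (2), these bounds have an infinite sum. Lévy's conditional Borel-Cantelli lemma then gives infinitely many such visits, contradicting $F(x_k)\to F_\infty$. So this pair has probability zero.

Thus $F$ is almost surely constant on $\mathscr K$. The set $\{F\le F_\infty\}$ has finitely many components, so every point of $\mathscr K$ is a local minimizer. ∎

**Proof of Corollary 1.** Each $t_i(x)$ is a bounded positive multiple of $y_i-x$. The iterates therefore stay in the affine hull of the data. For large $k$, $x_{k+1}$ is a convex combination of $x_k$ and the data, so the iterates are bounded. We work in the affine hull; if it is a single point there is nothing to prove.

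For a subsample of size $m$, the covariance of $\bar t(x)$ is $(n-m)/\{m(n-1)\}$ times the empirical covariance of $t_1(x),\dots,t_n(x)$. At a critical point these vectors have mean zero and span the directions of the hull. Their covariance is then positive definite, and (B.3) follows by compactness.

By Theorem 2, the limit points are local maximizers within the hull. Moving orthogonally away from the hull decreases every term of $\hat f$, so they are local maximizers in $\mathbb R^p$. ∎

### A.6 Proof of Theorem 3

Choose $\max(0,2\alpha-1)<\beta<\beta'<\alpha/2$. Choose an integer $s$ with $s(\beta'-\beta)\ge2$ and $s\beta\ge4$, and an even $K>4$ with $K\beta>2\alpha$. Put $d=100s+8$ and $p=d+1$. For $x=(v,w)\in\mathbb R\times\mathbb R^d$, define
$$F_0=v^2|w|^2+|w|^4/8,\qquad\Pi=1+\lambda(|x|^K-F_0),\qquad Q=v^2-|w|^2/2.$$

*The data.* Let $\tilde\Pi$ be the polynomial with $\tilde\Pi*\varphi=\Pi$. It equals $1+\lambda(|x|^K+\text{terms of lower degree})$. Fix $\lambda>0$ so small that $\tilde\Pi>0$ and that the eigenvalues of $\int yy^\top\varphi^2\tilde\Pi\,dy$ are within a factor $3/2$ of each other.

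Let $\psi:\mathbb R^p\to\mathbb R^J$ list the linearly independent functions $y^\nu\varphi(y)$, $|\nu|\le K$, and $y^\nu\varphi(y)^2$, $|\nu|=2$. We construct data for which $\sum_i\psi(y_i)$ is a positive multiple of $\int\psi\tilde\Pi$. This is an equal-weight quadrature in the manner of Seymour and Zaslavsky (1984).

No nonzero combination of the components of $\psi$ is constant. Hence the map $(z_1,\dots,z_J)\mapsto\sum\psi(z_i)$ is a submersion somewhere, and its image contains a ball centred at some point $\omega$. Choose a continuous compactly supported $g$ with $\int\psi g=\omega$, and then $t>0$ with $\tilde\Pi-tg>0$.

Riemann sums give finite multisets $Y_r$, each containing $m$ copies of the origin, with
$$\sum_{y\in Y_r}\psi(y)=r\int\psi\tilde\Pi-rt\,\omega+o(r).$$
For large $r$, adding $\lfloor rt\rfloor$ copies of a suitable $J$-tuple makes the sum exactly $r\int\psi\tilde\Pi$. Take the result as the data set.

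Then $\hat f$ is a positive multiple of $\Pi+O(|x|^{K+1})$. It increases along the $v$-axis away from the origin, so the origin is critical but is not a local maximizer. For $F=-\hat f$ we have $\nabla F=\lambda'\nabla F_0+O(|x|^{K-1})$ with $\lambda'>0$. Near the origin, the second-moment matrix of $\bar t(x)$ lies between $\sigma^2I$ and $2\sigma^2I$ for some $\sigma>0$. This proves (i).

*A supermartingale.* Put $\epsilon_k=k^{-\beta}$ and
$$\Phi_k=\{Q(x_k)_+/\epsilon_k\}^s+\{|x_k|^2/\sqrt{\epsilon_k}\}^s.$$
We claim that, for large $k$ and on the event $\Phi_k<1$,
$$E(\Phi_{k+1}\mid\mathscr F_k)\le\Phi_k+Ck^{-2}.\tag{11}$$
Write $a=a_k\asymp k^{-\alpha}$, and let $\Delta$ denote a one-step increment. All expectations are conditional. We use $(1+t)^s\le1+st+s^2t^2$ for small $|t|$.

Consider the first term of $\Phi$. If $Q\le k^{-\beta'}$, its next value is $O(k^{-2})$. Otherwise $\Delta Q/Q=o(1)$ and $|w|^2\le2v^2$, so that
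$$\nabla Q\cdot\nabla F_0=2v^2|w|^2-|w|^4/2\ge v^2|w|^2,\qquad|\nabla Q|^2\le6v^2.$$
It follows that
$$E\,\Delta Q+\frac{s\,E(\Delta Q)^2}{Q}\le-\lambda'av^2|w|^2+Ca|x|^K+a^2\sigma^2\Big(2-\frac d2+\frac{25sv^2}{Q}\Big).$$
There are two cases.

- If $|w|\le|v|$, then $v^2\le2Q$ and $|x|^K\le(4\epsilon_k)^{K/2}=o(a)$.
- If $|w|>|v|$, the first term on the right dominates both $a|x|^K$ and $a^2v^2/Q$, because $v^2Q\ge k^{-2\beta'}\gg a$.

In both cases the right side is at most $-a^2\sigma^2$. So $Q^s$ contracts in expectation by a factor of at most $1-sa^2\sigma^2/\epsilon_k$. Since $a^2/\epsilon_k\gg1/k$, this outweighs the factor $(\epsilon_k/\epsilon_{k+1})^s=1+O(1/k)$.

For the second term, put $S=|x|^2$. If $S\le4\epsilon_k$, its next value is $O(k^{-2})$. Otherwise $Q\le\epsilon_k$ gives $|w|^2\ge S/2$, and so $x\cdot\nabla F\ge cS^2$. Since $S^2\gg a$,
$$E\,\Delta S+s\,E(\Delta S)^2/S\le-caS^2+Ca^2\le-c'a\epsilon_kS.$$
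Here $a\epsilon_k\gg1/k$, because $\alpha+\beta<1$. This again outweighs the change in $\epsilon_k$, and (11) follows.

For any fixed $k_0$, there is positive probability that the first $k_0$ subsamples used for $\bar t$ consist of copies of the origin. In that case $x_{k_0}=0$. By (11) and the maximal inequality, $\Phi_k$ then reaches $1$ with conditional probability at most $C/k_0$, which is less than $1$ for large $k_0$. If it never does, then $|x_k|^2\le k^{-\beta/2}\to0$. This proves (ii). ∎

## REFERENCES

Anandkumar A, Ge R. Efficient approaches for escaping higher order saddle points in non-convex optimization. Conference on Learning Theory. 2016.

Azizian W, Iutzeler F, Malick J, Mertikopoulos P. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. International Conference on Machine Learning. 2025.

Blanc G, Gupta N, Valiant G, Valiant P. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. Conference on Learning Theory. 2020.

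Brandière O, Duflo M. Les algorithmes stochastiques contournent-ils les pièges? Annales de l'Institut Henri Poincaré, Probabilités et Statistiques. 1996; 32:395–427.

Chen F, Kunin D, Yamamura A, Ganguli S. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. 2023; arXiv:2306.04251.

Chzhen E, Schechtman S. On convergence rates of subgradient descent on semialgebraic functions. 2026; arXiv:2604.17060.

Dudukalov D, Logachov A, Lotov V, Prasolov T, Prokopenko E, Tarasenko A. Convergence, sticking and escape: stochastic dynamics near critical points in SGD. 2025; arXiv:2505.18535.

Ge R, Huang F, Jin C, Yuan Y. Escaping from saddle points: online stochastic gradient for tensor decomposition. Conference on Learning Theory. 2015.

Gubinelli M. Controlling rough paths. Journal of Functional Analysis. 2004; 216:86–140.

Halupczok I, Yin Y. Lipschitz stratifications in power-bounded o-minimal fields. Journal of the European Mathematical Society. 2018; 20:2717–2767.

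Hyrien O, Baran A. Fast nonparametric density-based clustering of large data sets using a stochastic approximation mean-shift algorithm. Journal of Computational and Graphical Statistics. 2016; 25:899–916.

Karatapanis K. One-dimensional system arising in stochastic gradient descent. 2018; arXiv:1802.06760.

Kunin D, Sagastuy-Brena J, Ganguli S, Yamins DLK, Tanaka H. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. International Conference on Learning Representations. 2021.

Lai L, Song M. On the diameter of subgradient sequences in o-minimal structures. 2025; arXiv:2511.06868.

Li J. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. 2026; arXiv:2610.11298.

Li S, Hu J. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. 2026; arXiv:2610.07777.

Mostowski T. Lipschitz equisingularity. Dissertationes Mathematicae. 1985; 243.

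Parusiński A. Lipschitz properties of semi-analytic sets. Annales de l'Institut Fourier. 1988; 38(4):189–213.

Pemantle R. Nonconvergence to unstable points in urn models and stochastic approximations. The Annals of Probability. 1990; 18:698–712.

Schechtman S. Stochastic subgradient descent on a generic definable function converges to a minimizer. 2021; arXiv:2109.02455.

Seymour PD, Zaslavsky T. Averaging sets: a generalization of mean values and spherical designs. Advances in Mathematics. 1984; 52:213–240.

van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Mathematical Journal. 1996; 84:497–540.

Zhang Y, Liang P, Charikar M. A hitting time analysis of stochastic gradient Langevin dynamics. Conference on Learning Theory. 2017.
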